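# Quickest Inference of Susceptible-Infected Cascades in Partially Known Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the contact network is known, a Susceptible-Infected cascade among $n$ vertices can be located from noisy diagnostic tests after polylogarithmically many infections. We ask how much of the network has to be known. Each edge is revealed to the observer with probability $q$, while the cascade uses all edges. We give a procedure that finds the cascade after $\exp(O(\sqrt{\log n}))$ infections, for every fixed $q>0$ and on every connected graph of bounded degree. On random $d$-regular graphs we prove that it is optimal to first order, and we determine the optimal delay, including its constant, for every $q>0$. The delay has order $(\log n)^{1/2}$ below the percolation threshold $1/(d-1)$, order $(\log n)^{1/4}$ at the threshold, and order $\log\log n$ above it. In contrast, for every $q<1$, no procedure can enclose the whole cascade in a set of subpolynomial size.

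## I. Introduction

Mass testing with an imperfect test produces far more false positives than a young outbreak produces true ones. Knowledge of the contact network helps to separate the two, because true positives are close to each other. Sridhar, Routtenberg and Poor [1] made this precise for Susceptible-Infected (SI) cascades on graphs of bounded degree. Under a mild growth condition, their procedure estimates the source among $n$ candidates and encloses all infected vertices in a set of size $\mathrm{poly}\log n$.

That procedure sums test results over neighborhoods, so it takes the network as an input. In practice only some contacts are on record, and the cascade also crosses the others. The observer then sees the outbreak as many fragments, with nothing to indicate that they are related. This leads to our question: *how large does the outbreak become before it can be located, if only a fraction $q$ of the contacts is known?*

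We show that on every connected graph of bounded degree, even a fraction $q=n^{-o(1)}$ is enough to find the cascade after $n^{o(1)}$ infections. On random $d$-regular graphs, the networks simulated in [1], we prove matching upper and lower bounds. With $q_c=1/(d-1)$, the answer is as follows.

| Known fraction | Optimal delay | Infections at that time |
|---|---|---|
| $q=0$ | $\Omega(\log n)$ | $n^{\Omega(1)}$ |
| $0<q<q_c$ | $\Theta((\log n)^{1/2})$ | $\exp\Theta((\log n)^{1/2})$ |
| $q=q_c$ | $\Theta((\log n)^{1/4})$ | $\exp\Theta((\log n)^{1/4})$ |
| $q>q_c$ | $\Theta(\log\log n)$ | $\Theta\big((\log n)^{(d-2)/(q(d-1)-1)}\big)$ |

A single procedure, which does not use the value of $q$, attains the last three rows with the optimal constant in the delay. We also show that the other guarantee of [1], a small set containing every infected vertex, becomes impossible for each $q<1$.

### A. Related work

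Sridhar and Poor [2] found the optimal delay for locating deterministic cascades on known trees and lattices, and [1] gave upper bounds for stochastic cascades on known graphs. These are the closest works to ours. Zou, Veeravalli, Li and Towsley [3] studied the quickest detection of a spreading event in a known network. At the other extreme, Chan [4] treated sequential detection in many data streams with no network structure.

For a single noisy snapshot, Milling et al. [5] test which of two given networks carried an epidemic. Meirom et al. [6] detect an epidemic using only local knowledge of the graph, and examine errors in that knowledge by simulation. We know of no earlier result on the optimal delay when edges are missing.

Several of our tools are classical. Our statistic combines Page's CUSUM [7] with a scan over connected sets, as in Arias-Castro, Candès and Durand [8]. At $q=q_c$ we linearize a Riccati equation, a standard device for integrals of branching diffusions [9], and use the tilting argument from the Gärtner–Ellis theorem [10].

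### B. Paper organization

Section II fixes notation. Section III describes the model and the procedure, and Section IV states the results. Section V concludes. All proofs are in the appendices.

## II. Notation

Logarithms are natural. We write $\mathrm{dist}$ for distance in the true network $G=(V,E)$, and $n=|V|$. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. The letters $c$ and $C$ denote positive constants that may depend on the fixed model parameters and may change from line to line. We identify a subtree with its vertex set.

## III. Models and Methods

### A. Cascade model

We use the cascade model of [1]. The graph $G$ has maximum degree at most $\Delta$. Each edge $e$ has a rate $\lambda_e\in[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$ and an independent $\mathrm{Exp}(\lambda_e)$ weight. The infection time $\tau_w$ of a vertex $w$ is the least weight of a path from the source $v^*$ to $w$, and $\mathcal C(t)=\{w:\tau_w\le t\}$. The minimizing paths form the *infection tree*.

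We need the following version of the speed bound in [1, Proposition 1].

**Proposition 1.** *Let $\beta=3\Delta\lambda_{\max}$. Let $\mathcal E_k$ be the event that, for every integer $t\ge k$, each path from $v^*$ of weight at most $t$ has at most $\beta t$ edges. Then $\mathbb P(\mathcal E_k)\to1$ as $k\to\infty$, uniformly over finite and infinite graphs of maximum degree at most $\Delta$.*

### B. Observation model

Fix $p\in(0,1]$ and $\epsilon\in(0,1/2)$. At each time $t=0,1,2,\dots$, each vertex is tested with probability $p$, and a test errs with probability $\epsilon$. The result $Y_w(t)$ is $+1$ if positive, $-1$ if negative, and $0$ if no test is taken. Given the cascade, the results are independent, with law $Q^+$ if $w\in\mathcal C(t)$ and $Q^-$ otherwise. Put

$$\ell=\log\frac{1-\epsilon}{\epsilon},\qquad D=p(1-2\epsilon)\ell .$$

The log-likelihood ratio of $Q^+$ to $Q^-$ is $\ell Y$, and its mean under $Q^+$ is $D$.

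We depart from [1] in what is known about $G$. Each edge is *recorded* with probability $q$, independently of everything else, and is otherwise *hidden*. The observer sees the graph $H$ of recorded edges on $V$, together with the test results.

A *procedure* $(T,\widehat S)$ consists of a stopping time $T$ and a set of vertices $\widehat S$ computed from the data up to time $T$, possibly with independent randomization. It *locates the cascade* if, for some deterministic $\delta_n\to0$, w.h.p.

$$T<\infty,\qquad |\widehat S|\le n^{\delta_n},\qquad \mathrm{dist}(v^*,\widehat S)\le\delta_n\log n .$$

This requirement is deliberately weak, since it is used for lower bounds. Any estimator of the source with error $o(\log n)$ meets it.

### C. Source estimation

The procedure rests on two observations.

1. Evidence can be added up along recorded edges, since a bounded-degree graph has only exponentially many connected sets of a given size through each vertex.
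2. Members of a connected set are infected at different times, so each needs its own window of recent tests.

Accordingly, define the score

$$W_w(t)=\max_{1\le a\le t+1}\Big\{\ell\sum_{s=t-a+1}^{t}Y_w(s)-\log(12\Delta a^2)\Big\}.$$

A subtree of $H$ is *admissible at time $t$* if it has at most $\log n$ vertices and diameter at most $2\beta t$. Let $T_H$ be the first time $t$ at which some admissible $S$ satisfies

$$\sum_{w\in S}W_w(t)\ \ge\ h(t):=\log n+\log\log n+2\log(t+1), \tag{1}$$

and let $\widehat S_H$ be such a set. Any vertex of $\widehat S_H$ serves as the estimate of the source.

**Remark 1.** The procedure uses neither $q$ nor $p$. There are at most $n(e\Delta)^k$ connected vertex sets of size $k$ [11], so each round takes time polynomial in $n$ and $t$.

## IV. Performance analysis

### A. Theoretical results

Our first result holds on arbitrary networks with heterogeneous rates.

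**Theorem 1.** *Let $G$ be connected, with $\Delta,\lambda_{\min},\lambda_{\max}$ fixed, and let $v^*$ be arbitrary. Let $q=q_n$ be bounded away from 1, with $\log(1/q)=o(\log n)$. Then w.h.p. $T_H<\infty$ and:*

1. *$\widehat S_H$ has at most $\log n$ vertices and contains an infected one;*
2. *every vertex of $\widehat S_H$ is within distance $3\beta T_H$ of $v^*$;*
3. $\log|\mathcal C(T_H)|\le(2+o(1))\sqrt{\Delta\lambda_{\max}\log(1/q)\log n\,/D}$.

Recording more edges can only decrease $T_H$. So $\exp(O(\sqrt{\log n}))$ infections suffice for every fixed $q\in(0,1]$.

For sharp results we specialize the network.

**Assumption 1.** *$G$ is a uniformly random simple $d$-regular graph, where $d\ge3$ is fixed and $nd$ is even. The source is uniform, all rates equal $\lambda$, and $q$ is fixed.*

Write $b=d-1$ and $q_c=1/b$, and let $r=\lambda(d-2)$ be the growth rate of the cascade. For $q>q_c$ and $0<q<q_c$, respectively, put

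$$\rho=\lambda(bq-1),\qquad \zeta=\log\frac1{bq}+(b-1)\log\frac{b-1}{b(1-q)} .$$

Let $j\approx1.866$ be the first positive zero of the Bessel function $J_{-1/3}$.

The delay can be guessed as follows. Each test of an infected vertex supplies $D$ nats, and $\log n$ nats are needed to single out a location. Evidence from different components of $H$ cannot be combined, so one component must collect $(\log n)/D$ such tests by itself. By time $s$ the cascade has entered about $e^{rs}$ components, and the best of these is a large deviation of probability $e^{-rs}$.

- If $q<q_c$, the best component has about $rs/\zeta$ vertices, each tested for $t-s$ rounds. The product is largest at $s=t/2$, where it has order $t^2$.
- If $q=q_c$, the best component collects order $s(t-s)^3$ tests. This is largest at $s=t/4$, where it has order $t^4$.
- If $q>q_c$, the cascade soon enters a giant component, and the resulting fragment grows at rate $\rho$.

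**Theorem 2.** *Under Assumption 1 with $q>0$, the procedure $(T_H,\widehat S_H)$ locates the cascade and satisfies items 1 and 2 of Theorem 1. Define*

$$t_n=\begin{cases}
2\Big(\dfrac{\zeta\log n}{\lambda(d-2)D}\Big)^{1/2}, & 0<q<q_c,\\[3mm]
4\Big(\dfrac{j^2(d-1)\log n}{6\lambda^3(d-2)^2D}\Big)^{1/4}, & q=q_c,\\[3mm]
\dfrac{\log\log n}{\rho}, & q>q_c .
\end{cases}$$

*Let $(T,\widehat S)$ be any procedure that locates the cascade.*

1. *If $0<q\le q_c$, then for every $\eta>0$, w.h.p. $T_H\le(1+\eta)t_n$ and $T\ge(1-\eta)t_n$.*
2. *If $q>q_c$, then for every $\omega_n\to\infty$, w.h.p. $T_H\le t_n+\omega_n$ and $T\ge t_n-\omega_n$.*

*If $q=0$, then there is $c>0$ such that every procedure that locates the cascade has $T\ge c\log n$ w.h.p.*

**Corollary 1.** *Under Assumption 1, the smallest outbreak size at which the cascade can be located is $\exp((r+o(1))t_n)$ for $0<q\le q_c$. For $q>q_c$ it is $(\log n)^{r/\rho}$, up to factors bounded above and below in probability. Both sizes are attained by $T_H$. For $q=0$ it is at least $n^c$ for some $c>0$.*

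In particular, the square root in Theorem 1 cannot be improved. Since $\zeta=\log(1/q)+O(1)$ as $q\to0$, even the constant in item 3 is within a factor tending to $\sqrt{d/(d-2)}$ of the optimum.

Our last result shows what cannot be recovered.

**Theorem 3.** *Suppose that Assumption 1 holds.*

1. *If $q<1$, there is $c>0$ such that every procedure satisfies*
$$\mathbb P\big(\mathcal C(T)\subseteq\widehat S,\ |\widehat S|\le n^c\big)\to0 .$$
2. *If $0<q\le q_c$, then for every $L>0$ there is $c>0$ such that every procedure returning a single vertex $\widehat v$ satisfies*
$$\mathbb P\big(T\le Lt_n,\ \mathrm{dist}(\widehat v,v^*)\le ct_n\big)\to0 .$$

By item 1, the estimate of the full spread in [1] has no analogue once a fixed fraction of edges is hidden, however small. By item 2, the error $O(T_H)$ has the best order possible at the optimal delay when $q\le q_c$.

### B. An example

Take $d=3$ and $\lambda=1$, as in the homogeneous simulations of [1]. Then $q_c=1/2$, $\zeta=-\log(4q(1-q))$ and $r/\rho=1/(2q-1)$. The optimal outbreak size has order $(\log n)^2$ when three quarters of the contacts are known, and order $(\log n)^5$ when three fifths are known. With exactly half known, it is $\exp\{(4+o(1))(j^2\log n/(3D))^{1/4}\}$.

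## V. Conclusion

A small part of the contact network suffices to find a cascade after subpolynomially many infections. On random regular graphs, polylogarithmically many suffice exactly when the recorded edges are supercritical, and no fixed fraction short of all edges suffices to enclose the cascade. These statements are asymptotic, and the regimes separate slowly as $n$ grows. Our lower bounds cover only random regular graphs with equal rates. It would be interesting to treat spatial networks, and records that favor the strongest contacts.

## Appendix A. Proof of Proposition 1

Let $m=\lceil\beta t\rceil$. The weights on a path of $m$ edges have joint density at most $\lambda_{\max}^m$. Their sum is therefore at most $t$ with probability at most $(\lambda_{\max}t)^m/m!$. At most $\Delta^m$ such paths start at $v^*$, and

$$(\Delta\lambda_{\max}t)^m/m!\le(e\Delta\lambda_{\max}t/m)^m\le(e/3)^{\beta t}.$$

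Summing over $t\ge k$ proves the claim. ∎

## Appendix B. Properties of the scores and proof of Theorem 1

**Lemma 1.** *With high probability, if $T_H<\infty$ then items 1 and 2 of Theorem 1 hold.*

*Proof.* Condition on the cascade and on $H$. If $w\notin\mathcal C(t)$, then $\mathbb E\,e^{\ell Y_w(s)}=1$ for all $s\le t$, so

$$\mathbb E\,e^{W_w(t)}\le\sum_{a\ge1}\frac1{12\Delta a^2}\le\frac1{7\Delta}.$$

By independence, Markov's inequality and the count in Remark 1, the probability that (1) holds for some $t$ and some connected $S$ disjoint from $\mathcal C(t)$ is at most

$$\sum_{t\ge0}e^{-h(t)}\,n\sum_{k\ge1}(e/7)^k\le\frac2{\log n}.$$

This proves item 1.

An admissible set at time $t$ has total score at most $(\Delta+1)^{2\beta t}\ell(t+1)$. Hence $T_H\ge k_n$ for some deterministic $k_n\to\infty$. On $\mathcal E_{k_n}$, all of $\mathcal C(T_H)$ lies within distance $\beta T_H$ of $v^*$. Item 2 follows from item 1 and the diameter constraint. ∎

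**Lemma 2.** *Fix $\eta\in(0,1)$. Suppose that w.h.p. we can choose, independently of the testing noise, an integer $t$, a fully recorded subtree $S$ of the infection tree, and positive integers $(a_w)_{w\in S}$ with the following properties: $t\to\infty$ in probability, $|S|\le\log n$, each $w\in S$ lies in $\mathcal C(t-a_w+1)$, and*

$$(1-\eta)D\sum_{w\in S}a_w-\sum_{w\in S}\log(12\Delta a_w^2)\ge h(t).$$

*Then $T_H\le t$ w.h.p.*

*Proof.* By Proposition 1, w.h.p. the infection tree on $\mathcal C(t)$ has depth at most $\beta t$, so $S$ is admissible. The chosen windows contain $N=\sum a_w\ge(\log n)/D$ results, which are conditionally i.i.d. with law $Q^+$. By Chebyshev's inequality, $\ell$ times their sum is at least $(1-\eta)DN$ w.h.p. Then (1) holds at time $t$. ∎

*Proof of Theorem 1.* Fix $\eta\in(0,1/2)$ and set

$$k=\Big\lceil\sqrt{\frac{\Delta\lambda_{\max}\log n}{D\log(1/q)}}\Big\rceil,\qquad m=\lceil k^2q^{-k}\rceil,\qquad a=\Big\lceil\frac{(1+3\eta)\log n}{Dk}\Big\rceil .$$

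Then $k\to\infty$, $k=O(\sqrt{\log n})$, and $\log m=(1+o(1))k\log(1/q)=o(\log n)$. Let $\sigma$ be the time at which the cascade reaches $m$ vertices. Connectivity gives $\mathbb E\sigma\le m/\lambda_{\min}$, so $\sigma\le m^2$ w.h.p.

The infection tree on $\mathcal C(\sigma)$ contains at least $m/(\Delta k)-1$ disjoint subtrees with $k$ vertices each. To find them, take a deepest vertex with at least $k$ descendants, counting itself. It has at most $\Delta k$ descendants. Remove them, prune them to a subtree of size $k$, and repeat.

These subtrees are fully recorded independently, each with probability $q^{k-1}$. The expected number of fully recorded ones is at least $k/\Delta-1\to\infty$, so w.h.p. there is one. Apply Lemma 2 to it, with $t=\lceil\sigma\rceil+a$ and $a_w=a$. The hypothesis holds because $(1-\eta)(1+3\eta)>1$, $k\log(12\Delta a^2)=o(\log n)$ and $h(t)=(1+o(1))\log n$. Thus $T_H\le\sigma+a+1$ w.h.p.

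Each infected vertex infects others at rate at most $\Delta\lambda_{\max}$, so $\mathbb E|\mathcal C(\sigma+a+1)|\le me^{\Delta\lambda_{\max}(a+1)}$. By Markov's inequality, w.h.p.

$$\log|\mathcal C(T_H)|\le\log m+\Delta\lambda_{\max}(a+1)+\log k=(2+3\eta+o(1))\sqrt{\Delta\lambda_{\max}\log(1/q)\log n/D}.$$

Since $\eta$ is arbitrary, item 3 follows. Lemma 1 gives the other items. ∎

## Appendix C. Recorded clusters on the regular tree

Let $\mathbb T$ be the $d$-regular tree with root $o$. Run a cascade $\mathcal C^{\mathbb T}$ of rate $\lambda$ from $o$, and record edges independently with probability $q$. A *cluster* is a component of the recorded subgraph, and its *top* is its vertex closest to $o$. For integer $t$, define the *exposure* of a cluster $K$ and the maximal exposure by

$$\mathrm{ex}_K(t)=\sum_{s=0}^t|K\cap\mathcal C^{\mathbb T}(s)|,\qquad M(t)=\max_K\mathrm{ex}_K(t).$$

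Since the cascade only grows,

$$|K\cap\mathcal C^{\mathbb T}(t)|\le\min\{M(t),\,M(2t)/t\}. \tag{2}$$

Set $(\gamma,\kappa)=(1,\zeta)$ if $0<q<q_c$, and $(\gamma,\kappa)=\big(3,\frac{9j^2b}{2\lambda^2(b-1)}\big)$ if $q=q_c$. In both cases put

$$\mu=\frac r\kappa\max_{0\le u\le1}(1-u)u^\gamma=\frac{r\gamma^\gamma}{\kappa(\gamma+1)^{\gamma+1}} .$$

The time $t_n$ of Theorem 2 solves $D\mu t_n^{\gamma+1}=\log n$.

**Proposition 2.** *If $0<q\le q_c$, then $M(t)/t^{\gamma+1}\to\mu$ in probability. If $q>q_c$, then $e^{-\rho t}M(t)$ is tight, and almost surely some cluster $K$ has $\liminf_t e^{-\rho t}|K\cap\mathcal C^{\mathbb T}(t)|>0$.*

### A. Preliminaries

We use the following standard fact [12, Chapter III]. Let $Z$ be a Markov branching process with bounded offspring and mean growth rate $g_0>0$. Then $e^{-g_0s}Z(s)$ converges almost surely to a finite limit, which is positive on survival.

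The number of boundary edges of $\mathcal C^{\mathbb T}(s)$ is $(d-2)|\mathcal C^{\mathbb T}(s)|+2$. It is such a process, with growth rate $r$, and it always survives. Hence

$$\mathbb E|\mathcal C^{\mathbb T}(s)|\le3e^{rs},\qquad \lim_{s\to\infty}e^{-rs}|\mathcal C^{\mathbb T}(s)|\in(0,\infty)\ \text{ a.s.} \tag{3}$$

For $x\ne o$, let $\Pi_x$ consist of $x$ and the descendants joined to it by recorded edges. For real $u$, define

$$A_x(u)=\sum_{y\in\Pi_x}\big(u-(\tau_y-\tau_x)\big)_+ .$$

The pair $(\Pi_x,A_x)$ is independent of $\tau_x$, and its law does not depend on $x$. We write $(\Pi,A)$ for a generic copy.

A vertex $y$ with $\tau_y\le t$ is infected in between $t-\tau_y$ and $t+1-\tau_y$ of the rounds up to $t$. This gives three bounds:

- the cluster containing $x$ has exposure at least $A_x(t-\tau_x)$;
- a cluster with top $x\ne o$ has exposure at most $A_x(t+1-\tau_x)$;
- the cluster of $o$ has exposure at most $t+1+\sum_{x\sim o}A_x(t+1)$.

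Let $\widetilde A(u)=A(u-X)$, where $X\sim\mathrm{Exp}(\lambda)$ is independent of $A$. For $\theta>0$, put $g_\theta(u)=\mathbb Ee^{\theta\widetilde A(u)}-1$. Decomposing at the first generation gives

$$\mathbb Ee^{\theta A(u)}=e^{\theta u}(1+qg_\theta(u))^b,\qquad g_\theta(u)=\int_0^u\lambda e^{-\lambda(u-v)}\big(\mathbb Ee^{\theta A(v)}-1\big)\,dv . \tag{4}$$

Truncating $\Pi$ at increasing depths produces the monotone iterates of (4) started from zero. So $g_\theta$ is the minimal nonnegative solution of (4). It is therefore finite, and equal to the solution of

$$g'=\lambda\big(e^{\theta u}(1+qg)^b-1-g\big),\qquad g(0)=0, \tag{5}$$

on the interval where that solution exists.

### B. Tail estimates

**Lemma 3.** *If $q>q_c$, then $\mathbb P(A(t)\ge y)\le C\exp(-cye^{-\rho t})$ for all $t,y\ge0$.*

*Proof.* Take $\theta=c_1e^{-\rho t}$ with $0<c_1\le\rho$, so that $\theta u\le1$ for $u\le t$. While $g\le1$, equation (5) gives $g'\le\rho g+C_1(\theta u+g^2)$ for a constant $C_1$. Then $f=e^{-\rho u}g/\theta$ satisfies

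$$f'\le C_1ue^{-\rho u}+C_1\theta e^{\rho u}f^2 .$$

Let $C_2=1+C_1/\rho^2$. As long as $f\le C_2$, we have $g\le c_1C_2\le1$ and $f\le C_1/\rho^2+c_1C_1C_2^2/\rho<C_2$, provided $c_1$ is small. By continuity these bounds hold on all of $[0,t]$. By (4), $\mathbb Ee^{\theta A(t)}\le2^be$, and Markov's inequality finishes the proof. ∎

The next lemma bounds the cost of making a critical cluster grow quickly. Call a recorded edge *active* if it joins an infected vertex of $\Pi$ to an uninfected child.

**Lemma 4.** *Let $q=q_c$. There is $C_0$ such that the following holds for every integer $m\ge1$ with probability at least $e^{-C_0m}$: within time $C_0m$ of the infection of its top, $\Pi$ reaches $m^3$ infected vertices, and at that moment it has at least $m^2/2$ active edges.*

*Proof.* Let $\xi_i$ be the number of recorded edges from the $i$-th infected vertex of $\Pi$ to its children. We may take the $\xi_i$ to be i.i.d. $\mathrm{Bin}(b,1/b)$. After $i$ infections there are $Z_i=1+\sum_{l\le i}(\xi_l-1)$ active edges, until this number hits zero. Given the $\xi$'s, the next infection takes an $\mathrm{Exp}(\lambda Z_i)$ time. Let

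$$F=\{Z_i\ge i^{2/3}/2\ \text{ for all }i\le m^3\}.$$

Let $\widetilde{\mathbb P}$ make the $\xi_i$ independent with laws $\mathrm{Bin}\big(b,(1+i^{-1/3}/2)/b\big)$. Then $\widetilde{\mathbb E}Z_i\ge\frac34i^{2/3}$. Hoeffding's inequality, and Harris's inequality for increasing events, give

$$\widetilde{\mathbb P}(F)\ge\prod_{i\ge1}\big(1-e^{-i^{1/3}/(8b^2)}\big)>0 .$$

Bounding each Bernoulli relative entropy by the $\chi^2$ divergence, the relative entropy of $\widetilde{\mathbb P}$ to $\mathbb P$ on the first $m^3$ variables is at most $\sum_{i\le m^3}i^{-2/3}/2\le3m/2$. By data processing,

$$\widetilde{\mathbb P}(F)\log\frac1{\mathbb P(F)}\le\frac{3m}2+\log2,$$

so $\mathbb P(F)\ge e^{-Cm}$. Given $F$, the time of the $m^3$-th infection has mean at most $\sum_{i\le m^3}2/(\lambda i^{2/3})\le6m/\lambda$. It is therefore at most $12m/\lambda$ with conditional probability at least $1/2$. ∎

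**Lemma 5.** *If $0<q\le q_c$, then for all $u,y>0$,*

$$\lim_{t\to\infty}\frac1t\log\mathbb P\big(A(ut)\ge yt^{\gamma+1}\big)=-\frac{\kappa y}{u^\gamma}.$$

*Proof.* By rescaling $t$, we may assume $u=1$.

*Subcritical case.* The total progeny formula [13] and Stirling's formula give

$$\mathbb P(|\Pi|=k)=\tfrac1k\,\mathbb P(\mathrm{Bin}(bk,q)=k-1)=e^{-\zeta k+o(k)} .$$

Since $A(t)\le t|\Pi|$, the upper bound follows.

For the lower bound, condition on $|\Pi|=k:=\lceil(y+\eta)t\rceil$. Then $\Pi$ is a uniform $b$-ary tree with $k$ nodes, so its expected height is $O(\sqrt k)$ [14]. Its largest edge weight is $O(\log k)$ with probability tending to 1. So with conditional probability tending to 1, all of $\Pi$ is infected within time $k^{2/3}$, and $A(t)\ge k(t-k^{2/3})\ge yt^2$. Now let $\eta\to0$.

*Critical case, upper bound.* Fix $\theta>0$ and put $f_t(v)=t\,g_{\theta/t^3}(vt)$. Since $q=1/b$, equation (5) becomes

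$$f_t'=\lambda t^2\Big(e^{\theta v/t^2}\big(1+\tfrac{f_t}{bt}\big)^b-1-\tfrac{f_t}t\Big).$$

As $t\to\infty$, the right side converges, locally uniformly in $(v,f_t)$, to that of the Riccati equation

$$f'=\lambda\theta v+\nu f^2,\qquad f(0)=0,\qquad\text{where }\nu=\frac{\lambda(b-1)}{2b}.$$

Let $\chi$ solve $\chi''(z)=-z\chi(z)$ with $\chi(0)=1$ and $\chi'(0)=0$. It is a constant multiple of $\sqrt z\,J_{-1/3}(2z^{3/2}/3)$. So its first positive zero $z_0$ is simple and satisfies $z_0^3=9j^2/4$. With $\alpha=(\lambda\nu\theta)^{1/3}$, the Riccati equation has the solution

$$f(v)=-\frac{\alpha\,\chi'(\alpha v)}{\nu\,\chi(\alpha v)} .$$

This is finite on $[0,1]$ exactly when $\theta<9j^2/(4\lambda\nu)=\kappa$. Put $\Lambda(\theta)=f(1)$. The function $\Lambda$ is smooth on $(0,\kappa)$ and tends to infinity at $\kappa$. By continuous dependence of solutions on the equation,

$$t\,g_{\theta/t^3}(t)\to\Lambda(\theta)\qquad(0<\theta<\kappa). \tag{6}$$

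By (4), $\mathbb Ee^{\theta A(t)/t^3}\to1$. Hence $\mathbb P(A(t)\ge yt^4)\le(1+o(1))e^{-\theta yt}$, and we let $\theta\uparrow\kappa$.

*Critical case, lower bound.* Fix a small $\eta>0$, and put $m=\lceil\eta t\rceil$ and $N=\lceil m^2/2\rceil$. On the event of Lemma 4, the strong Markov property gives

$$A(t+C_0m)\ge t^4U_t,\qquad U_t:=t^{-4}\sum_{i=1}^N\widetilde A_i(t),$$

where the $\widetilde A_i$ are i.i.d. copies of $\widetilde A$, independent of that event. By (6),

$$\tfrac1t\log\mathbb Ee^{\theta tU_t}\to\tfrac12\eta^2\Lambda(\theta)\qquad(0<\theta<\kappa).$$

For small $\eta$ we have $\frac12\eta^2\Lambda'(\kappa/2)<y$, while $\Lambda'$ is unbounded near $\kappa$. So some $\theta\in(\kappa/2,\kappa)$ satisfies $\frac12\eta^2\Lambda'(\theta)=y+\eta$.

Tilt the law by $e^{\theta tU_t}$. Chernoff's bound and the differentiability of $\Lambda$ show that $U_t\to y+\eta$ in probability under the tilted law. Undoing the tilt,

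$$\mathbb P(U_t\ge y)\ge(1-o(1))\,\mathbb E[e^{\theta tU_t}]\,e^{-\theta t(y+2\eta)}\ge(1-o(1))\,e^{-\kappa(y+2\eta)t}.$$

Consequently, for large $t$,

$$\mathbb P\big(A((1+2C_0\eta)t)\ge yt^4\big)\ge\exp\big\{-\big(\kappa(y+2\eta)+C_0\eta+o(1)\big)t\big\}.$$

Apply this with $t/(1+2C_0\eta)$ in place of $t$ and $y(1+2C_0\eta)^4$ in place of $y$, and let $\eta\to0$. ∎

### C. Proof of Proposition 2

Suppose first that $0<q\le q_c$, and let $y>\mu$. By the definition of $\mu$,

$$\sup_{0<u\le2}\big\{r(1-u)-\kappa y/u^\gamma\big\}<0 .$$

Split $(0,t]$ into $J$ equal intervals, and let $t\ge J$. If $\tau_x$ lies in the $i$-th interval, then $t+1-\tau_x\le u_it$, where $u_i=1-(i-2)/J$. By (3) and Lemma 5, the expected number of such $x$ with $A_x(u_it)\ge yt^{\gamma+1}$ is at most

$$3\exp\big\{t\big(r(1-u_i)+2r/J-\kappa y/u_i^\gamma+o(1)\big)\big\}.$$

For a large fixed $J$, this tends to zero for every $i$. Lemma 5 also shows that the cluster of $o$ has exposure $o(t^{\gamma+1})$ in probability. Hence $M(t)<yt^{\gamma+1}$ with probability tending to 1.

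Now let $0<y<\mu$ and $u=\gamma/(\gamma+1)$, so that $r(1-u)>\kappa y/u^\gamma$. By (3), at time $(1-u)t-1$ the cascade has $e^{r(1-u)t+o(t)}$ boundary edges. Their uninfected endpoints $x$ have disjoint descendant trees. Independently, each satisfies both $\tau_x\le(1-u)t$ and $A_x(ut)\ge yt^{\gamma+1}$ with probability $e^{-\kappa yt/u^\gamma+o(t)}$. With probability tending to 1 some endpoint does, and then $M(t)\ge yt^{\gamma+1}$.

Finally, suppose that $q>q_c$. Group the vertices $x\neq o$ by $i=\lfloor\tau_x\rfloor$. By (3) and Lemma 3, the probability that some cluster with top other than $o$ has exposure at least $ye^{\rho t}$ is at most

$$C\sum_{i\ge0}e^{r(i+1)}\exp\big(-cye^{\rho(i-1)}\big).$$

This tends to zero as $y\to\infty$, uniformly in $t$. Lemma 3 also controls the cluster of $o$, so $e^{-\rho t}M(t)$ is tight.

The number of active edges of $\Pi_x$ is a Markov branching process with growth rate $\rho>0$. It is at most $b$ times the number of infected vertices of $\Pi_x$. Among infinitely many vertices $x$ with disjoint descendant trees, almost surely one such process survives. This proves the last claim. ∎

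## Appendix D. A lower bound for arbitrary procedures

### A. Coupling with the tree

Give each vertex $d$ half-edges, and generate $G$ by a uniform perfect matching of them. The result is simple with probability bounded away from zero, and is then a uniform $d$-regular graph [15]. It therefore suffices to prove our high-probability statements in this model, with procedures extended arbitrarily to multigraphs. We let the observer see which pairs of half-edges are recorded, and call the other half-edges *free*. Given $H$, the hidden edges form a uniform perfect matching of the free half-edges.

Define a random covering map $\phi:\mathbb T\to G$ as follows. Set $\phi(o)=v^*$, and map the half-edges at $o$ to those at $v^*$ by a uniform bijection. Extend $\phi$ across each edge using the matching. At each new vertex, map the remaining $d-1$ half-edges by a uniform bijection. The uniform law on half-edges is stationary for non-backtracking walk, so

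$$\phi(x)\text{ is uniform on }V\text{ given }(G,H),\qquad\text{for each fixed }x\in\mathbb T. \tag{7}$$

Fix a small $\delta>0$. Let $R=\lfloor\delta\log n\rfloor$ and $\bar t=\lfloor R/\beta\rfloor$. Let $B$ and $B^+$ be the balls of radii $R$ and $R+1$ about $o$. Both have size $n^{O(\delta)}$, where the constants in $O(\delta)$ depend only on $d$. The set $\phi(B)$ is the ball of radius $R$ about $v^*$.

Exposing the matching one pair at a time shows that $\phi$ is injective on $B^+$, except with probability $O(|B^+|^2/n)=o(1)$. Take $\mathcal C^{\mathbb T}$ independent of $(G,H,\phi)$. When $\phi$ is injective on $B^+$, copy the edge weights of $B^+$ to their images, and copy the recorded or hidden status of the images back to $B^+$. Sample all remaining weights and statuses independently. Both models then have the correct laws. By Proposition 1, w.h.p.

$$\phi\text{ is injective on }B^+,\qquad\mathcal C^{\mathbb T}(\bar t)\subseteq B,\qquad\mathcal C(s)=\phi(\mathcal C^{\mathbb T}(s))\ \text{ for all }s\le\bar t. \tag{8}$$

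### B. Clusters with low exposure cannot be found

Given $\eta\in(0,1)$, call $x\in B$ *faint at time $t$* if its cluster $K$ satisfies

$$|K\cap\mathcal C^{\mathbb T}(t)|\le\delta\log n\qquad\text{and}\qquad\mathrm{ex}_K(t)\le(1-\eta)\frac{\log n}D .$$

**Proposition 3.** *Fix $q\in[0,1]$ and $\eta\in(0,1)$, and let $\delta>0$ be a sufficiently small constant. Let $t\le\bar t$ be a deterministic integer. Let $\widehat S$ be a set of at most $n^\delta$ vertices computed from $H$ and the tests up to time $t$. Then w.h.p. $\widehat S$ contains no vertex $\phi(x)$ with $x$ faint at time $t$.*

*Proof.* By (8), we may assume that $Y_w(s)$ has law $Q^+$ exactly when $w\in\phi(\mathcal C^{\mathbb T}(s))$. Throughout this proof, an edge of $\mathbb T$ has the status of its image, which agrees with the coupling on $B^+$ when (8) holds.

Fix $x\in B$. Let $\mathcal T$ be the union of $\mathcal C^{\mathbb T}(t)$ and the path from $o$ to $x$. Deleting the hidden edges splits $\mathcal T$ into *pieces*. Let $P$ be the piece containing $x$. It has the same infected vertices as the cluster of $x$. If $x$ is faint, then $|P|\le k:=\lfloor2\delta\log n\rfloor+1$.

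*Step 1: the position of a piece is uniform.* The *shape* of a piece is its tree structure, together with the set of its half-edges that belong to hidden edges of $\mathcal T$. A *placement* of a shape maps its vertices injectively into $V$, with a bijection of half-edges at each vertex. It must send the edges of the shape to recorded pairs, and the distinguished half-edges to free half-edges.

Condition on $H$ and $\mathcal C^{\mathbb T}$, and let $F$ be the number of free half-edges. Prescribe statuses for the edges of $\mathcal T$, with $i$ of them hidden. Prescribe also an injective map of the vertices of $\mathcal T$, with a bijection of half-edges at each vertex. The probability that $\phi$ realizes these choices is zero unless the map restricts to a placement of every piece. In that case it equals

$$\frac1{n\,d!\,((d-1)!)^{|\mathcal T|-1}}\prod_{l=1}^{i}\frac1{F-2l+1},$$

which does not depend on the map.

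Let $\mathcal G$ be generated by $H$, $\mathcal C^{\mathbb T}$, the statuses on $\mathcal T$, the restriction of $\phi$ to $\mathcal T\setminus P$, and the event that $\phi$ is injective on $\mathcal T$. On that event, given $\mathcal G$, the restriction $\phi|_P$ is uniform among the placements of $P$ that avoid $\phi(\mathcal T\setminus P)$.

*Step 2: there are many placements.* Up to isomorphism, there are at most $k4^k2^{dk}=n^{O(\delta)}$ shapes with at most $k$ vertices. Each has at most $k(d!)^k=n^{O(\delta)}$ placements covering a given vertex. Indeed, the preimage of that vertex and the half-edge bijections determine the placement.

Call such a shape *rare* if it has fewer than $n^{1-\eta/4}$ placements. The set of vertices covered by placements of rare shapes depends only on $H$, and has size at most $n^{1-\eta/4+O(\delta)}$. By (7), $\phi(x)$ lies in this set with probability at most $n^{-\eta/4+O(\delta)}$.

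Let $\mathcal A\in\mathcal G$ be the event that $\mathcal T\subseteq B$, $\phi$ is injective on $\mathcal T$, $x$ is faint, and the shape of $P$ is not rare. On $\mathcal A$, at most $|B|k(d!)^k=n^{O(\delta)}$ placements meet $\phi(\mathcal T\setminus P)$. So for small $\delta$, Step 1 gives

$$\max_{w\in V}\mathbb P(\phi(x)=w\mid\mathcal G)\le n^{-1+\eta/4+O(\delta)}\qquad\text{on }\mathcal A. \tag{9}$$

*Step 3: change of measure.* Work on $\mathcal A$. Let $\mathbb P^0$ be the law obtained by drawing all tests on $\phi(P)$ from $Q^-$. Under $\mathbb P^0$, given $\mathcal G$, the data are independent of $\phi|_P$. By (9) and the bound $|\widehat S|\le n^\delta$,

$$\mathbb P^0(\phi(x)\in\widehat S\mid\mathcal G)\le n^{-1+\eta/4+O(\delta)} .$$

The density of $\mathbb P$ with respect to $\mathbb P^0$ is $e^{\mathcal L}$, where

$$\mathcal L=\ell\sum_{s=0}^t\ \sum_{y\in P\cap\mathcal C^{\mathbb T}(s)}Y_{\phi(y)}(s).$$

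Under $\mathbb P$, given $\mathcal G$ and $\phi|_P$, this is a sum of at most $(1-\eta)(\log n)/D$ independent terms. Each has mean $D$ and lies in $[-\ell,\ell]$. By Hoeffding's inequality, $\mathcal L>(1-\eta/2)\log n$ has conditional probability at most $n^{-\eta^2D/(8\ell^2)}$. Therefore, on $\mathcal A$,

$$\mathbb P(\phi(x)\in\widehat S\mid\mathcal G)\le n^{-\eta^2D/(8\ell^2)}+n^{1-\eta/2}\cdot n^{-1+\eta/4+O(\delta)} .$$

Add the probability of a rare shape from Step 2, and sum over the $n^{O(\delta)}$ vertices $x\in B$. The total tends to zero when $\delta$ is small. The failure of (8) contributes a single further term $o(1)$. ∎

## Appendix E. Proofs of Theorems 2 and 3 and Corollary 1

*Proof of Theorem 2.* We use the coupling (8) throughout, noting that $t_n=o(\bar t)$. We may assume that $\eta<1$ and $\omega_n\le t_n$.

*Upper bound for $0<q\le q_c$.* Let $t=\lceil(1+\eta)t_n\rceil$. By Proposition 2, w.h.p. some cluster $K$ has exposure at least $(1+\eta)(\log n)/D$. Let $S=\phi(K\cap\mathcal C^{\mathbb T}(t))$, and let $a_w$ be the number of rounds up to $t$ in which $w$ is infected.

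By (2) and Proposition 2, w.h.p. $|S|=O(t^\gamma)=O((\log n)^{3/4})$. Hence $\sum_{w\in S}\log(12\Delta a_w^2)=o(\log n)$. Lemma 2, applied with $\eta/4$, gives $T_H\le t$. Since $\eta$ is arbitrary, the rounding is harmless.

*Upper bound for $q>q_c$.* Fix an integer $a$ with $Da/2-\log(12\Delta a^2)\ge2$, and let $t=\lfloor t_n+\omega_n\rfloor$. By Proposition 2, w.h.p. some cluster has at least $\log n$ infected vertices at time $t-a$. Prune these to a subtree with $\lfloor\log n\rfloor$ vertices. Apply Lemma 2 to its image, with $a_w=a$ and $\eta=1/2$, to obtain $T_H\le t$.

In both cases, Lemma 1 gives items 1 and 2 of Theorem 1. Since $T_H=o(\log n)$, the procedure locates the cascade.

*Lower bounds.* We choose a time $t$ at which w.h.p. every vertex of $B$ is faint.

- If $0<q\le q_c$, take $t=\lfloor(1-\eta)t_n\rfloor$. Proposition 2 gives $M(t)\le(1-\eta)(\log n)/D$ and $M(2t)/t=o(\log n)$ w.h.p., and (2) bounds the cluster sizes.
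- If $q>q_c$, take $t=\lfloor t_n-\omega_n\rfloor$. Then $M(t)=o(\log n)$ in probability, and (2) again bounds the sizes.
- If $q=0$, clusters are single vertices, with exposure at most $t+1$. Take $t=\lfloor c\log n\rfloor$ with $c$ small.

Apply Proposition 3 to the set that equals $\widehat S$ if $T\le t$ and $|\widehat S|\le n^\delta$, and is empty otherwise. It shows that

$$\mathbb P\big(T\le t,\ |\widehat S|\le n^\delta,\ \mathrm{dist}(v^*,\widehat S)\le R\big)\to0 .$$

A procedure that locates the cascade therefore has $T>t$ w.h.p. ∎

*Proof of Corollary 1.* By (3) and (8), $e^{-rt}|\mathcal C(t)|$ is bounded above and below in probability for every deterministic $t\le\bar t$. Apply this at the times in Theorem 2, and use the monotonicity of $\mathcal C$. ∎

*Proof of Theorem 3.* In both parts, take $\eta=1/2$ and let $\delta$ be as in Proposition 3.

For item 1, let $t=\lfloor c_1\log n\rfloor$, with $c_1$ so small that $t\le\bar t$ and $t+1\le(\log n)/(2D)$. Put $c=\min\{\delta,rc_1/2\}$ and $t_0=\lfloor\log\log\log n\rfloor$. We rule out three ranges of $T$ on the event $|\widehat S|\le n^c$.

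- Suppose that $T>t$. By (3) and (8), w.h.p. $|\mathcal C(t)|>n^c$, so $\widehat S$ cannot contain $\mathcal C(T)$.
- Suppose that $t_0\le T\le t$. Since $q<1$, almost surely some vertex $x$ of $\mathbb T$ has all of its edges hidden. The first such vertex to be infected lies in $\mathcal C^{\mathbb T}(t_0)$ w.h.p., and it is faint at time $t$. By Proposition 3, w.h.p. $\widehat S$ misses the infected vertex $\phi(x)$.
- Suppose that $T<t_0$. By (3), w.h.p. $o$ is faint at time $t_0$. By Proposition 3, w.h.p. $\widehat S$ misses $v^*$.

For item 2, let $t=\lceil Lt_n\rceil$, so that $\log n$ has order $t^{\gamma+1}$. By Lemma 5, there is $c_1>0$ such that, for large $n$,

$$\mathbb P\Big(A(t+1)\ge\frac{\log n}{4dD}\Big)\le e^{-c_1t_n}.$$

Choose $c<c_1/\log d$. By a union bound, w.h.p. $A_x(t+1)<(\log n)/(4dD)$ for all $x\ne o$ within distance $ct_n$ of $o$.

Every cluster that meets this ball has its top in the ball. By the bounds in Appendix C-A, its exposure is at most $(\log n)/(2D)$. By (2) and Proposition 2, w.h.p. it also has $o(\log n)$ infected vertices. Thus every vertex of the ball is faint at time $t$. Proposition 3, applied to $\{\widehat v\}$ on the event $T\le t$, completes the proof. ∎
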